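# Global convergence of SSM without an exact eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Park [Math. Comp., 74 (2005), 1413–1423] proved that the sequential subspace method (SSM) finds the global minimum of a quadratic on a sphere when every subspace contains the current iterate, the gradient, and an exact eigenvector for the smallest eigenvalue of the Hessian. We remove the exact eigenvector from this theorem. For a nondegenerate problem with condition number κ, it can be replaced by one vector, obtained from ⌈7√κ/4⌉ Lanczos steps and used once. In the worst case, no deterministic procedure finds a replacement with o(√κ) matrix-vector products. For nondegenerate problems, the solution of one suitably shifted linear system can also be used, and we find the sharp range of shifts. For every problem, degenerate or not, it suffices to include infinitely often a vector whose Rayleigh quotient lies below a certain threshold. This threshold is exact whenever it does not exceed the second largest eigenvalue. We also prove convergence rates that hold after one iteration from any starting point.

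## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix, $n\ge2$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $\phi_1,\dots,\phi_n$, and let $b\in\mathbb R^n$. This paper concerns the problem

$$\text{minimize } f(x)=\tfrac12x^TAx-b^Tx\quad\text{subject to }\|x\|=1.\tag{1}$$

We exclude the trivial case in which $f$ is constant on the sphere. Starting from a unit vector $x_0$, Hager's sequential subspace method (SSM) [7] selects a subspace $\mathcal S_k$ and takes for $x_{k+1}$ any solution of

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal S_k,\quad\|x\|=1.\tag{2}$$

We say that SSM *converges globally* if $f(x_k)$ tends to the minimum in (1), or equivalently, if every cluster point of the iterates solves (1).

Fix a solution $x^*$ of (1) and let $\nu$ be its multiplier. Then $H=A+\nu I$ is positive semidefinite and $Hx^*=b$. The extreme eigenvalues of $H$ are $\sigma=\lambda_1+\nu\ge0$ and $\Lambda=\lambda_n+\nu>0$. The problem is *nondegenerate* if $\sigma>0$. In that case $x^*$ is unique, and we put $\kappa=\Lambda/\sigma$.

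Hager and Park [8] proved global convergence when every $\mathcal S_k$ contains $x_k$, $Ax_k-b$, and $\phi_1$. For nondegenerate problems, they also obtained a linear rate for all sufficiently large $k$. Their theorem allows any other vectors in $\mathcal S_k$, such as Newton directions. However, it requires an exact eigenvector, while the implementation in [7] has only an estimate. Even an estimate requires, in the worst case, a number of matrix-vector products that grows with $n$ [15].

We show that global convergence persists, with the same freedom to add vectors, when $\phi_1$ is replaced by any one of the following:

(a) a vector with Rayleigh quotient below a threshold $\rho^*>\lambda_1$, used infinitely often;

(b) if $\sigma>0$, the minimizer $v_m$ of $f$ over the unit vectors in $\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$ with $m\ge\frac74\sqrt\kappa$, used once;

(c) if $\sigma>0$, the vector $(A+\tau I)^{-1}b$ with $0<\lambda_1+\tau\le\sqrt2\,\sigma$, used infinitely often.

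Case (a) contains the global convergence theorem of [8]. The vector in (b) is deterministic, and the number of products needed to compute it is bounded in terms of $\kappa$ alone.

Section 3 gives rates that hold after one iteration, including a preconditioned rate for a slightly larger $m$ in (b). Section 4 shows that $\rho^*$ cannot be increased for any problem with $\rho^*\le\lambda_{n-1}$, that the order $\sqrt\kappa$ is optimal among deterministic procedures, and that $\sqrt2$ is best possible. We do not determine the best constant in (b); it lies between $1/2$ and $7/4$. All results assume exact arithmetic.

Several other approaches to (1) avoid eigenvectors. Beck and Vaisbourd [1], Mor, Shustin, and Avron [13], and Song, Xia, and Zheng [16] treat particular first-order iterations with special or random starting points. Their arguments do not cover arbitrary descent steps, which may lead to the local nonglobal minimizer described by Martínez [12]. The treatment of general and preconditioned solvers in [13] uses eigenvectors, as does the extension of SSM to Stiefel manifolds [3]. The convex reformulation in [9] uses an eigenvalue estimate whose accuracy is tied to the final tolerance, whereas a fixed accuracy suffices in (a). Preconditioned subspace methods were developed by Erway and Gill [4].

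The idea underlying (a), that negative curvature of the Lagrangian permits escape from a nonglobal stationary point, appears in Lucidi, Palagi, and Roma [11] and in [8]. The vector $v_m$ is the generalized Lanczos iterate of Gould et al. [6], whose error is known to decay exponentially in $m/\sqrt\kappa$ [2, 18]. A nonglobal stationary value can be very close to the minimum, so a direct use of those estimates introduces a logarithmic factor. We avoid it by comparing the Lanczos error and the nonglobal stationary values with the same quantity.

## 2. Convergence

Write $\mathcal B$ for the unit sphere and $\mathcal L(x,\mu)=f(x)+\frac\mu2(\|x\|^2-1)$ for the Lagrangian. For $x\in\mathcal B$, define

$$\mu(x)=x^T(b-Ax),\qquad p(x)=(A+\mu(x)I)x-b.$$

Then $p(x)\perp x$, and $x$ is stationary when $p(x)=0$. We use the classical optimality condition [17, Lemmas 2.4 and 2.8], [7, Lemma 2.1]: *a unit vector $x$ solves (1) if and only if $p(x)=0$ and $A+\mu(x)I$ is positive semidefinite.* A stationary point that does not solve (1) is called *spurious*.

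For $x\in\mathcal B$, put $e=x-x^*$. Expansion of $\mathcal L(\cdot,\nu)$ about $x^*$ gives

$$E(x):=2\big(f(x)-f(x^*)\big)=e^THe.\tag{3}$$

Given any $\mu\in\mathbb R$, put $\delta=\nu-\mu$ and $r=(A+\mu I)x-b$. Since $\|x\|=\|x-e\|=1$, we have

$$r=He-\delta x,\qquad 2x^Te=\|e\|^2,\qquad r^Te=E(x)-\tfrac\delta2\|e\|^2.\tag{4}$$

The symbols $e$, $\delta$, and $r$ keep these meanings throughout, and $E_k=E(x_k)$.

**Lemma 1.** *Let $\mathcal S$ be a subspace, $y\in\mathcal S\cap\mathcal B$, and $\mu=\mu(y)$. Then $y$ minimizes $f$ on $\mathcal S\cap\mathcal B$ if and only if $p(y)\perp\mathcal S$ and $A+\mu I$ is positive semidefinite on $\mathcal S$. In that case,*

$$f(y)\le\mathcal L(z,\mu)\quad\text{for all }z\in\mathcal S.\tag{5}$$

*If, in addition, $\mathcal S$ contains a unit vector $x$ and $Ax-b$, then*

$$E(y)\le E(x)-\frac4{5\Lambda}\|r\|^2\le E(x)-\frac4{5\Lambda}\|p(x)\|^2.\tag{6}$$

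*Proof.* The equivalence is the optimality condition written in an orthonormal basis of $\mathcal S$. It says that $\mathcal L(\cdot,\mu)$ is convex on $\mathcal S$ and stationary at $y$, which gives (5). For $x\in\mathcal S\cap\mathcal B$, $z\in\mathcal S$, and $t\in\mathbb R$, applying (5) at $x-tz$ yields

$$E(y)\le E(x)-2t\,r^Tz+t^2z^T(H-\delta I)z.\tag{7}$$

Completing a square, we find

$$-\delta=y^TH(x^*-y)\le\tfrac14x^{*T}Hx^*\le\Lambda/4.$$

The choice $z=r$, $t=4/(5\Lambda)$ in (7) now gives the first inequality in (6). The second holds because $p(x)$ is the component of $r$ orthogonal to $x$. □

When $\sigma>0$, we measure errors against

$$\Gamma=\sigma^2\,x^{*T}H^{-1}x^*.$$

**Lemma 2.** *If $\bar x$ is spurious, $e=\bar x-x^*$, and $\delta=\nu-\mu(\bar x)$, then*

$$He=\delta\bar x,\qquad\delta\|e\|^2=2E(\bar x)>0,\qquad\delta\ge2\sigma.\tag{8}$$

*If $\sigma>0$, then also $E(\bar x)\ge3\Gamma$.*

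*Proof.* The equalities are (4) with $r=0$, and $\delta\ge2\sigma$ follows from $E(\bar x)\ge\sigma\|e\|^2$. Suppose that $\sigma>0$. Since $\delta x^*=(H-\delta I)e$ and $e^TH^{-1}e\le\|e\|^2/\sigma$,

$$\delta^2x^{*T}H^{-1}x^*=E(\bar x)-2\delta\|e\|^2+\delta^2e^TH^{-1}e\le\Big(\frac{2\delta}\sigma-3\Big)E(\bar x).$$

With $s=\sigma/\delta$, this gives $\Gamma\le(2s-3s^2)E(\bar x)\le E(\bar x)/3$. □

The threshold in (a) is

$$\rho^*=\min\{-\mu(\bar x):\ \bar x\text{ is spurious and }b^T\bar x\ge0\},\tag{9}$$

with $\rho^*=+\infty$ if the set is empty. The set is finite, since a stationary multiplier either equals some $-\lambda_i$ or solves $\sum_i(\phi_i^Tb)^2/(\lambda_i+\mu)^2=1$. As $-\mu(\bar x)=\lambda_1+\delta-\sigma$, it follows from (8) that

$$\rho^*>\lambda_1\qquad\text{and}\qquad\rho^*\ge\lambda_1+\sigma.\tag{10}$$

Next, let $\mathcal K_m=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$, and recall that $v_m$ minimizes $f$ on $\mathcal K_m\cap\mathcal B$.

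**Lemma 3.** *If $\sigma>0$, then for every $m\ge1$,*

$$E(v_m)\le\Big(\frac{4\kappa}{m^2}\Big)^4\Gamma.\tag{11}$$

*If, moreover, $H$ has a second smallest distinct eigenvalue $\sigma_2$ and $\kappa_2=\Lambda/\sigma_2$, then $E(v_m)\le\Gamma/4$ whenever*

$$m\ge4+\sqrt{\kappa_2}\,\big(3+\log(3\kappa/\kappa_2)\big).\tag{12}$$

*Proof.* Let $R$ be a polynomial of degree at most $m$ with $R(0)=1$. Since $Hx^*=b$, the vector $z=(I-R(H))x^*$ lies in $\mathcal K_m$. If $\|z\|=1$, then by (3),

$$E(v_m)\le x^{*T}HR(H)^2x^*\le\Gamma\max_h\Big(\frac{hR(h)}\sigma\Big)^2,\tag{13}$$

where $h$ ranges over the spectrum of $H$. Observe that $\|z\|\le1$ if $0\le R\le1$ on the spectrum, while $\|z\|\ge1$ if $R\le0$ there. A continuous family of polynomials containing one of each kind therefore has a member for which $\|z\|=1$.

We build such families from the classical Fejér kernel. For an integer $N\ge1$, the formula

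$$F(\Lambda\sin^2\theta)=\frac{\sin^2N\theta}{N^2\sin^2\theta}$$

defines a polynomial $F$ of degree $N-1$ with $F(0)=1$. On $[0,\Lambda]$, it satisfies $0\le F\le1$ and $hF(h)\le\Lambda/N^2$.

Take $N=\lceil m/2\rceil$ and

$$R_t(h)=(1-th/\sigma)F(h)^2,\qquad0\le t\le1.$$

The degree is at most $2N-1\le m$. On $[\sigma,\Lambda]$, we have $0\le R_0\le1$, $R_1\le0$, and $|1-th/\sigma|\le h/\sigma$. Hence

$$\frac{|hR_t(h)|}\sigma\le\Big(\frac{hF(h)}\sigma\Big)^2\le\Big(\frac\kappa{N^2}\Big)^2,$$

and (11) follows from (13).

For the second assertion, take $N=\lceil\sqrt{\kappa_2}\,\rceil$ and $l=\lceil\frac12\sqrt{\kappa_2}\log(3\kappa/\kappa_2)\rceil$. Let $C$ be the Chebyshev polynomial of degree $l$ for $[\sigma_2,\Lambda]$, normalized by $C(0)=1$. (If $\sigma_2=\Lambda$, take $C(h)=1-h/\Lambda$.) On this interval,

$$|C|\le2\exp(-2l/\sqrt{\kappa_2})\le\frac{2\sigma}{3\sigma_2}.$$

By (12), the polynomials

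$$R_t(h)=(1-h/\sigma)(1-th/\sigma_2)F(h)^3C(h)^2,\qquad 0\le t\le 1,$$

have degree at most $2+3(N-1)+2l\le m$. They vanish at $\sigma$, and on $[\sigma_2,\Lambda]$,

$$|hR_t(h)|\le\frac{(hF(h))^3C(h)^2}{\sigma\sigma_2}\le\frac49\sigma.$$

On the spectrum, $R_0\le0$ and $0\le R_1\le1$. Thus (13) applies again and gives $E(v_m)\le\Gamma/4$. □

**Theorem 1.** *Suppose that every $\mathcal S_k$ contains $x_k$ and $Ax_k-b$. Then SSM converges globally from every $x_0\in\mathcal B$ under any one of the following conditions.*

(a) *For some $\rho<\rho^*$, infinitely many $\mathcal S_k$ contain a unit vector $u_k$ with $u_k^TAu_k\le\rho$.*

(b) *The problem is nondegenerate, and at least one $\mathcal S_k$ contains $v_m$, where either $m\ge\frac74\sqrt\kappa$ or $m$ satisfies (12).*

(c) *The problem is nondegenerate, and infinitely many $\mathcal S_k$ contain $(A+\tau I)^{-1}b$, where $\tau$ is fixed and $0<\lambda_1+\tau\le\sqrt2\,\sigma$.*

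*Proof.* By (6), $E_k$ decreases to a limit $\bar E\ge0$, and $p(x_k)\to0$. Assume that $\bar E>0$. Then every cluster point of the iterates is spurious and has error $\bar E$.

In case (b), Lemma 3 gives

$$\bar E\le E(v_m)\le(64/49)^4\,\Gamma<3\Gamma,$$

contrary to Lemma 2.

In case (c), let $u_k$ be the normalization of $(A+\tau I)^{-1}b$. In both remaining cases, choose a subsequence along which $u_k\in\mathcal S_k$, $u_k\to u$, and $x_{k+1}\to\bar x$. By Lemma 1, $A+\mu(x_{k+1})I$ is positive semidefinite on $\operatorname{span}\{x_{k+1},u_k\}$. Passing to the limit in each fixed linear combination, we conclude that

$$A+\mu(\bar x)I\ \text{ is positive semidefinite on }\operatorname{span}\{\bar x,u\}.\tag{14}$$

In case (a), testing (14) with $\bar x$ gives $b^T\bar x\ge0$. Testing it with $u$ then gives $\rho\ge u^TAu\ge-\mu(\bar x)\ge\rho^*$, a contradiction.

In case (c), let $e$ and $\delta$ be as in Lemma 2. Put $t=\tau-\nu$, so that $-\sigma<t\le(\sqrt2-1)\sigma$, and let $Q(h)=h/(h+t)$. From $b=(H-\delta I)\bar x$ and $He=\delta\bar x$, we obtain

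$$(A+\tau I)^{-1}b=\bar x-\frac{\delta+t}\delta\,Q(H)e.\tag{15}$$

Since $\delta+t>0$, the vector $z=Q(H)e$ lies in $\operatorname{span}\{\bar x,u\}$.

If $t\le0$, then $Q$ is positive and nonincreasing on $[\sigma,\infty)$. Hence $(h-\delta)Q(h)^2\le(h-\delta)Q(\delta)^2$ on that interval, and by (8),

$$z^T(H-\delta I)z\le Q(\delta)^2e^T(H-\delta I)e=-Q(\delta)^2\bar E<0.$$

If $t>0$, then $\frac12\le Q^2<1$ on $[\sigma,\infty)$, and

$$z^T(H-\delta I)z<\bar E-\tfrac\delta2\|e\|^2=0.$$

Either inequality contradicts (14). □

The proof of (b) shows that $f(v_m)$ lies below every spurious stationary value. Thus any descent method with stationary cluster points converges to $x^*$ when started at $v_m$. By (12), for fixed $\kappa_2$ the cost of reaching such a point grows at most logarithmically as the problem approaches degeneracy.

Conditions (a) and (b) involve quantities that may not be known in advance. Condition (c) has a simple sufficient test: it holds if $A+\tau I$ is positive definite and $\|(A+\tau I)^{-1}b\|\ge1$. Indeed, $\tau>\nu$ would imply $\|(A+\tau I)^{-1}Hx^*\|<1$, so the test ensures that $0<\lambda_1+\tau\le\sigma$.

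## 3. Linear convergence

We begin with the Lanczos vector, and we allow the gradient to be preconditioned. For $T_k=I$, the subspaces after the first need only contain the iterate and the gradient, and we may take $\hat\kappa=\kappa$.

**Theorem 2.** *Suppose that $\sigma>0$ and $v_m\in\mathcal S_0$, where either $m\ge\frac{12}5\sqrt\kappa$ or $m$ satisfies (12). For $k\ge1$, let $\mathcal S_k$ contain $x_k$, $T_kx_k$, and $T_k(Ax_k-b)$. Here $T_k$ is symmetric positive definite, and the ratio of the largest to the smallest eigenvalue of $T_kH$ is at most $\hat\kappa$. With $q=(\hat\kappa-1)/(\hat\kappa+1)$, we have*

$$E_{k+1}\le q^2E_k+(1-q^2)\frac{E_k^2}\Gamma\le\Big(1-\frac{3\hat\kappa}{(\hat\kappa+1)^2}\Big)E_k\qquad\text{for all }k\ge1.$$

*Proof.* Fix $k\ge1$ and put $\varepsilon=E_k/\Gamma$. By Lemma 3, monotonicity, and the inequality $(25/36)^4<1/4$, we have $\varepsilon\le1/4$. We may assume that $\varepsilon>0$.

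Take $x=x_k$ and $\mu=\mu(x_{k+1})$ in (4). Write $\|z\|_*^2=z^TH^{-1}z$, $d=\delta/\sigma$, and $d_\pm=\max\{\pm d,0\}$. Then

$$\|x\|_*\ge\|x^*\|_*-\|e\|_*\ge\frac{\sqrt\Gamma-\sqrt{E_k}}\sigma\ge\frac{\sqrt\Gamma}{2\sigma}.$$

Using (4), $\sigma\|e\|^2\le E_k$, and $d^2/(4\varepsilon)\ge|d|-\varepsilon$, we obtain

$$\begin{aligned}\|r\|_*^2&=E_k-\delta\|e\|^2+\delta^2\|x\|_*^2\ \ge\ \Big(1-d_++\frac{d^2}{4\varepsilon}\Big)E_k\\&\ge(1+d_--\varepsilon)E_k\ \ge\ (1-\varepsilon)(1+d_-)E_k.\end{aligned}\tag{16}$$

The vector $z=T_kr$ lies in $\mathcal S_k$, and $H-\delta I\preceq(1+d_-)H$. Inserting this bound in (7) and minimizing over $t$ gives

$$E_{k+1}\le E_k-\frac{(r^TT_kr)^2}{(1+d_-)\,z^THz}.$$

The Kantorovich inequality states that

$$(w^Tw)^2\ge(1-q^2)(w^TBw)(w^TB^{-1}w)$$

for every symmetric positive definite $B$ with condition number at most $\hat\kappa$. With $B=T_k^{1/2}HT_k^{1/2}$ and $w=T_k^{1/2}r$, it yields $(r^TT_kr)^2\ge(1-q^2)(z^THz)\|r\|_*^2$. By (16),

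$$E_{k+1}\le\big(1-(1-q^2)(1-\varepsilon)\big)E_k.$$

This is the first inequality of the theorem, and the second follows from $\varepsilon\le1/4$. □

The limiting factor $q^2$ is that of preconditioned steepest descent for $Hx=b$, although SSM is not given $\nu$. Including the computation of $v_m$, it takes $O(\sqrt\kappa+\hat\kappa\log(1/\epsilon))$ products with $A$ to achieve $E_k\le\epsilon\Gamma$.

We turn to approximate eigenvectors, for which degenerate problems are allowed. Let $H^\dagger$ be the pseudoinverse of $H$. Put $\alpha=3/2$ if $\sigma=0$ and $\|H^\dagger b\|=1$, and put $\alpha=1$ otherwise.

**Theorem 3.** *Suppose that every $\mathcal S_k$ contains $x_k$, $Ax_k-b$, and a unit vector $u_k$ with $u_k^TAu_k\le\rho<\rho^*$. There is a constant $c>0$, depending only on $A$, $b$, and $\rho$, such that*

$$E_{k+1}\le E_k-cE_k^\alpha\qquad\text{for all }k\ge1.\tag{17}$$

*If $\sigma>0$ and $\rho=\lambda_1+\theta\sigma$ with $0\le\theta<1$, which is permitted by (10), then*

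$$E_{k+1}\le\Big(1-\frac{(1-\theta)^2}{5\kappa}\Big)E_k\qquad\text{for all }k\ge0.\tag{18}$$

*Proof.* If $\sigma>0$ and $\delta\le(1+\theta)\sigma$, then (4) gives $r^Te\ge\frac12(1-\theta)E(x)$. Since $\sigma\|e\|^2\le E(x)$, it follows that

$$\|r\|^2\ge\tfrac14(1-\theta)^2\sigma E(x).\tag{19}$$

By Lemma 1, $\mu(x_{k+1})\ge-\rho$. When $\rho=\lambda_1+\theta\sigma$, we can therefore apply (19) with $x=x_k$ and $\mu=\mu(x_{k+1})$. Together with (6), this proves (18).

In general, Lemma 1 places every $x_k$ with $k\ge1$ in the compact set

$$\mathcal C=\{x\in\mathcal B:\ \mu(x)\ge-\rho,\ b^Tx\ge0\}.$$

By (9), $\mathcal C$ contains no spurious point. Hence, for each $\eta>0$, $\|p\|$ is bounded away from zero on the part of $\mathcal C$ where $E\ge\eta$. In view of (6), it remains to show that $\|p(x)\|^2\ge c'E(x)^\alpha$ for some $c'>0$ when $E(x)$ is small. These local exponents are known [5, 10], and we include a short derivation. Take $\mu=\mu(x)$, so that $r=p=p(x)$.

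If $\sigma>0$, then $\delta\to0$ as $E(x)\to0$, and (19) applies with $\theta=0$.

If $\sigma=0$, write $x=w+y$ with $w$ in the kernel and $y$ in the range of $H$. Let $y^*=H^\dagger b$, the range component of $x^*$. Then $E(x)$ is bounded above and below by positive multiples of $\|y-y^*\|^2$. The kernel and range components of the first identity in (4) give

$$|\delta|\,\|w\|\le\|p\|,\qquad y-y^*=H^\dagger(p+\delta y).\tag{20}$$

If $\|y^*\|<1$, then $\|w\|$ is bounded away from zero for small $E(x)$, and (20) gives $E(x)=O(\|p\|^2)$. If $\|y^*\|=1$, then

$$-\|w\|^2=(y+y^*)^T(y-y^*)=(y+y^*)^TH^\dagger p+\delta\,(y+y^*)^TH^\dagger y.$$

The coefficient of $\delta$ tends to $2y^{*T}H^\dagger y^*>0$, so $|\delta|\le C(\|p\|+\|w\|^2)$ for a constant $C$. Thus either $|\delta|\le2C\|p\|$, or $|\delta|^3\le2C\delta^2\|w\|^2\le2C\|p\|^2$. In both cases, (20) gives $E(x)=O(\|p\|^{4/3})$. □

Estimate (17) gives linear convergence when $\alpha=1$, and $E_k=O(k^{-2})$ otherwise. Under the original hypotheses of [8], with $\lambda_1$ simple, inequality (5) also determines the best one-step factor that is uniform in $b$.

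**Theorem 4.** *If $\lambda_1<\lambda_2$ and every $\mathcal S_k$ contains $x_k$, $Ax_k-b$, and $\phi_1$, then for all $b$ and all $k\ge0$,*

$$E_{k+1}\le q_0^2E_k,\qquad q_0=\frac{\lambda_n-\lambda_2}{\lambda_n+\lambda_2-2\lambda_1}.$$

*For each such $A$ with $n\ge4$, no smaller factor is valid for all $b$ and $x_0$.*

*Proof.* Let $\mu=\mu(x_{k+1})$ and $M=A+\mu I$. Lemma 1 gives $\mu\ge-\lambda_1$ and $(\lambda_1+\mu)\phi_1^Tx_{k+1}=\phi_1^Tb$. Since $M$ is positive definite on $\phi_1^\perp$, the equation $Mu=b$ has a solution. Put $\ell=\mathcal L(u,\mu)$. Then

$$\mathcal L(z,\mu)=\ell+\tfrac12(z-u)^TM(z-u),$$

and in particular $\ell\le f(x^*)$.

Let $t=2/(\lambda_2+\lambda_n+2\mu)$ and $z=x_k-t(Mx_k-b)+a\phi_1\in\mathcal S_k$, with $a$ chosen so that $z-u\perp\phi_1$. We have $|1-t(\lambda_i+\mu)|\le q_0$ for $i\ge2$. Hence, by (5),

$$f(x_{k+1})\le\ell+q_0^2\big(f(x_k)-\ell\big)\le q_0^2f(x_k)+(1-q_0^2)f(x^*),$$

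which is the stated bound.

For sharpness, put $h_i=\lambda_i-\lambda_1$ and $b=\frac12h_3\phi_3$. Then $H=A-\lambda_1I$, and we may take $x^*=\frac{\sqrt3}2\phi_1+\frac12\phi_3$. The vector $w=\phi_2/h_2+\phi_n/h_n$ satisfies

$$\min_t\,(w-tHw)^TH(w-tHw)=\frac1{h_2}+\frac1{h_n}-\frac4{h_2+h_n}=q_0^2\,w^THw.$$

Let $x_0=\zeta\phi_1+\frac12\phi_3+\epsilon w$ be a unit vector. The span of the three required vectors is $\mathcal S_0=\operatorname{span}\{\phi_1,\frac12\phi_3+\epsilon w,Hw\}$. By (3),

$$E_1\ge\min_a\Big\{\frac{h_3}4(a-1)^2+a^2q_0^2E_0\Big\}=\frac{q_0^2E_0}{1+4q_0^2E_0/h_3}.$$

Since $E_0=\epsilon^2w^THw$, the ratio $E_1/E_0$ tends to $q_0^2$ as $\epsilon\to0$. □

## 4. Illustration of sharpness

We say that a vector $v$ *fails* if SSM with $\mathcal S_k=\operatorname{span}\{x_k,Ax_k-b,v\}$ can remain forever at a spurious point $\bar x$. The gradient at $\bar x$ is a multiple of $\bar x$. By Lemma 1, failure at $\bar x$ therefore occurs exactly when $A+\mu(\bar x)I$ is positive semidefinite on $\operatorname{span}\{\bar x,v\}$. If it is positive definite there, then SSM started at $\bar x$ must remain at $\bar x$. This stronger property holds in the examples for (b) and (c) below.

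**Lemma 4.** *Let $A$ be positive definite and $w\ne0$. Define*

$$\delta=\frac{2w^TAw}{\|w\|^2},\qquad\bar x=\frac{Aw}{\|Aw\|},\qquad b=(A-\delta I)\bar x.$$

*Then $\nu=0$, the point $\bar x$ is spurious with multiplier $-\delta$, and $\bar x-x^*$ is a nonzero multiple of $w$.*

*Proof.* The vector $e=\delta w/\|Aw\|$ satisfies $2\bar x^Te=\|e\|^2$ and $Ae=\delta\bar x$. Hence $\bar x-e$ is a unit vector with $A(\bar x-e)=b$, so it is the unique solution of (1). The point $\bar x$ is stationary by the definition of $b$. □

**Theorem 5.**

(a) *For every problem with $\rho^*\le\lambda_{n-1}$, some unit vector $v$ with $v^TAv=\rho^*$ fails.*

(b) *For every $m\ge1$, there is a nondegenerate problem with $\sqrt\kappa<2m+5$ for which every vector in $\mathcal K_m$ fails at a strict local minimizer. Moreover, suppose that a deterministic procedure is given $b$, $x_0$, $\nu$, and the eigenvalues of $A$, and returns a vector after at most $t$ products with $A$. Then its output fails at $x_0$ for some nondegenerate problem with $\sqrt\kappa<4t+9$.*

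(c) *For every $\gamma>\sqrt2$, there is a nondegenerate problem with $n=3$ for which $(A+\tau I)^{-1}b$ fails when $\lambda_1+\tau=\gamma\sigma$.*

(d) *If $\sigma=0$ and $\|H^\dagger b\|<1$, then every vector in the range of $H$ fails. This includes all vectors in the spaces $\mathcal K_m$ and all vectors $(A+\tau I)^{-1}b$.*

*Proof.* (a) Let $\bar x$ attain the minimum in (9), and put $M=A-\rho^*I$, so that $M\bar x=b$. If $b^T\bar x=0$, take $v=\bar x$.

Otherwise $\bar x^TM\bar x>0$, and $\mathbb R^n=\operatorname{span}\{\bar x\}\oplus b^\perp$ is an $M$-orthogonal decomposition. Since $M$ is not positive semidefinite, its quadratic form is negative at some vector in $b^\perp$. The form is nonnegative on $\operatorname{span}\{\phi_{n-1},\phi_n\}$, which meets $b^\perp$ nontrivially. By continuity, there is a unit vector $v\in b^\perp$ with $v^TMv=0$. Then $M$ is positive semidefinite on $\operatorname{span}\{\bar x,v\}$.

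(b) Let $J_n$ be the $n\times n$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. This discrete Laplacian has eigenvalues

$$4\sin^2\frac{(2j-1)\pi}{4n+2},\qquad j=1,\dots,n.$$

Put $s=(4m+6)/\pi$, and let $n$ be the least integer with $2n+1\ge\sqrt6\,s$. Then $n>m+1$ and $2n+1>6$.

Apply Lemma 4 with $A=J_n$ and $w=(n,n-1,\dots,1)^T$. The vector $\bar x=Aw$ is the first coordinate vector, and

$$\delta=\frac{12}{(n+1)(2n+1)},\qquad\sqrt\kappa\le\cot\frac\pi{4n+2}<\frac{4n+2}\pi<\frac{2\sqrt6\,s+4}\pi<2m+5.$$

Let $\mathcal V_j$ be the span of the first $j$ coordinate vectors. Since $b\in\mathcal V_2$ and $A\mathcal V_j\subset\mathcal V_{j+1}$, the space $\mathcal V_{m+1}$ contains $\bar x$ and $\mathcal K_m$. The compression of $A$ to this space is $J_{m+1}$, whose smallest eigenvalue is $4\sin^2(1/s)$. Now

$$\frac4\delta=\frac{(2n+1)^2+(2n+1)}6>s^2+1>\frac1{\sin^2(1/s)}.$$

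Hence $A-\delta I$ is positive definite on $\mathcal V_{m+1}$, and every vector in this space fails. The compression of $A$ to $\bar x^\perp$ has smallest eigenvalue $4\sin^2(\pi/(2n))\ge8/n^2>\delta$, so $\bar x$ is a strict local minimizer.

For the second assertion, we use the resisting oracle argument of Nemirovski and Yudin [14]; see also [2]. Take $m=2t+2$ and $x_0=\bar x$. We consider matrices $UAU^T$, where $U$ is orthogonal and fixes $\mathcal V_2$ pointwise. All of these present the same initial data to the procedure. We may assume that it makes exactly $t$ queries $z_1,\dots,z_t$, and we denote its output by $z_{t+1}$.

Begin with $U=I$. Suppose, for some $0\le j\le t$, that $z_1,\dots,z_j\in U\mathcal V_{2j+1}$. Choose an orthogonal $W$ that fixes $\mathcal V_{2j+2}$ pointwise and satisfies $U^Tz_{j+1}\in W\mathcal V_{2j+3}$. Replacing $U$ by $UW$ does not change the action of $UAU^T$ on $U\mathcal V_{2j+1}$. It therefore changes neither the first $j$ answers nor $z_{j+1}$, and after the replacement $z_1,\dots,z_{j+1}\in U\mathcal V_{2j+3}$.

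By induction, there is a $U$ for which the output lies in $U\mathcal V_{m+1}$. This output fails at $\bar x$ for the matrix $UAU^T$, and $\sqrt\kappa<2m+5=4t+9$.

(c) Choose $a>1/(\gamma^2-2)$. For large $K$, apply Lemma 4 with

$$A=\operatorname{diag}(1,K,K^2),\qquad w=\big(1,\sqrt{a/K},K^{-3/2}\big)^T.$$

Then $\sigma=1$, $\tau=\gamma-1$, and $\delta\to2(1+a)$ as $K\to\infty$. By (15), the span of $\bar x$ and $(A+\tau I)^{-1}b$ equals the span of $y=Aw$ and $z=A(A+\tau I)^{-1}w$. With $M=A-\delta I$, direct substitution gives

$$y^TMy=K^3(1+o(1)),\qquad y^TMz=O(K),\qquad z^TMz\to a-\frac{1+2a}{\gamma^2}>0.$$

Thus $M$ is positive definite on this span when $K$ is large.

(d) The range of $H$ is invariant under $A$ and contains $b$. A minimizer $\bar x$ of $f$ over the unit vectors in this range is therefore stationary for (1). By (3), every solution of (1) has range component $H^\dagger b$, whose norm is less than one. Hence $\bar x$ is spurious. It solves (2) for every subspace of the range that contains it, so every vector in the range fails. □

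## References

[1] A. Beck and Y. Vaisbourd, *Globally solving the trust region subproblem using simple first-order methods*, SIAM J. Optim., **28** (2018), pp. 1951–1967.

[2] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, Advances in Neural Information Processing Systems, **31** (2018); arXiv:1806.09222.

[3] P. Chen, C.-K. Cheng, and C. Holtz, *Sequential subspace methods on Stiefel manifold optimization*, arXiv:2404.13301.

[4] J. B. Erway and P. E. Gill, *A subspace minimization method for the trust-region step*, SIAM J. Optim., **20** (2009), pp. 1439–1461.

[5] B. Gao, X. Liu, X. Chen, and Y. Yuan, *On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem*, arXiv:1611.08781.

[6] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., **9** (1999), pp. 504–525.

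[7] W. W. Hager, *Minimizing a quadratic over a sphere*, SIAM J. Optim., **12** (2001), pp. 188–208.

[8] W. W. Hager and S. Park, *Global convergence of SSM for minimizing a quadratic over a sphere*, Math. Comp., **74** (2005), pp. 1413–1423.

[9] N. Ho-Nguyen and F. Kılınç-Karzan, *A second-order cone based approach for solving the trust-region subproblem and its variants*, SIAM J. Optim., **27** (2017), pp. 1485–1512.

[10] R. Jiang and X. Li, *Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem*, Math. Oper. Res., **47** (2022); arXiv:1911.11955.

[11] S. Lucidi, L. Palagi, and M. Roma, *On some properties of quadratic programs with a convex quadratic constraint*, SIAM J. Optim., **8** (1998), pp. 105–122.

[12] J. M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim., **4** (1994), pp. 159–176.

[13] U. Mor, B. Shustin, and H. Avron, *Solving trust region subproblems using Riemannian optimization*, Numer. Math., **154** (2023); arXiv:2010.07547.

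[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] M. Simchowitz, A. El Alaoui, and B. Recht, *On the gap between strict-saddles and true convexity: an Ω(log d) lower bound for eigenvector approximation*, arXiv:1704.04548.

[16] M. Song, Y. Xia, and J. Zheng, *On globally solving nonconvex trust region subproblem via projected gradient method*, arXiv:2207.05597.

[17] D. C. Sorensen, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., **19** (1982), pp. 409–426.

[18] L.-H. Zhang, C. Shen, and R.-C. Li, *On the generalized Lanczos trust-region method*, SIAM J. Optim., **27** (2017), pp. 2110–2142.
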